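\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Online Gradient Descent on Hidden-Convex Losses\\ without Hessian Compatibility:\\ Two-Variation Regret, Random Order, and Random Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze online gradient descent (OGD) on adversarially chosen losses that are convex in unknown smooth coordinates. Barakat et al.\ \cite{barakat} proved $\mathcal O(\sqrt T)$ regret when these coordinates are Hessian-compatible, and showed that the regret can be linear otherwise. We prove that this barrier requires an adversary who both controls the order of the losses and knows the stepsize.

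Our results hold for every smooth reparameterization. First, on an arbitrary sequence, suitably tuned OGD has regret $\tO(\sqrt{T+\V_T})$, where $\V_T$ is the squared two-variation of the centered cumulative loss. This is tight. Second, if arbitrary losses arrive in random order, the expected regret is $\tO(\sqrt T)$, with no dependence on the dimension. It is $\tO(\sqrt{T(1+H)})$ if the order is $H$ nats away from uniform. Third, even in a fully adversarial order, OGD with a constant stepsize drawn at random has sublinear regret against every oblivious adversary. In fixed dimension the rate is $T/(\log T)^{\Theta(1)}$, and a rate of this form is unavoidable even for the best stepsize in hindsight.
\end{abstract}

\section{Introduction}

Online gradient descent has $\mathcal O(\sqrt T)$ regret on convex Lipschitz losses \cite{zinkevich}. Many losses on which it is run are convex only after a change of variables that the learner does not know. For example, the cost of a policy in a Markov decision process is nonconvex in the policy and linear in its occupancy measure. Such losses are called \emph{hidden-convex}; see \cite{fhh} for further applications.

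Existing regret bounds for OGD on these losses come from an equivalence with mirror descent \cite{amid,ghai}. The equivalence needs the metric induced by the reparameterization to be a Hessian. Under this \emph{Hessian compatibility} condition, Barakat et al.\ \cite{barakat} obtained the optimal $\mathcal O(\sqrt T)$ rate. They also gave an incompatible reparameterization on which OGD has linear regret, and asked whether sublinear, or even $\mathcal O(\sqrt T)$, regret is possible without the condition.

Compatibility is a system of differential identities, which a small perturbation of the model can destroy. The lower bound therefore seems to leave OGD without guarantees on most hidden-convex problems. Its adversary, however, arranges the losses in a cycle whose period is matched to the stepsize. This suggests the following question:
\begin{quote}
\centering\emph{On which loss sequences does OGD have low regret for every smooth reparameterization, and how much must an adversary control in order to exploit an incompatible geometry?}
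\end{quote}

\subsection{Main contributions}

The algorithm throughout is projected OGD with a constant stepsize. We assume neither Hessian compatibility nor smoothness of the losses.
\begin{itemize}
\item \textbf{A regret bound for every sequence.} The classical OGD bound remains valid, up to curvature and logarithmic factors, once the squared two-variation of the centered cumulative loss is added to the sum of squared gradient bounds (Theorem~\ref{thm:var}).
\item \textbf{Random order.} For any collection of hidden-convex losses, a uniformly random order gives $\tO(\sqrt T)$ expected regret. If the adversary biases the order by $H$ nats, the same stepsize gives $\tO(\sqrt{T(1+H)})$. If it chooses the next loss in $m$ of the rounds, the bound is $\tO(\sqrt T+m)$ (Theorem~\ref{thm:order}).
\item \textbf{Random stepsize.} For every fixed sequence, most stepsizes in a geometric grid have sublinear regret (Theorem~\ref{thm:step}). So although every stepsize has a bad sequence, a single random draw before the first round makes OGD a no-regret algorithm against oblivious adversaries.
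\item \textbf{Lower bounds.} A three-dimensional instance shows that the dependence on $\V_T$ and on $m$ is optimal. It also gives one sequence on which all constant stepsizes have regret $\Omega(T/\log T)$ (Theorem~\ref{thm:lower}).
\end{itemize}
For OGD itself, this answers both parts of the question in \cite{barakat}. Sublinear regret needs only a random stepsize. The $\sqrt T$ rate is recovered, up to logarithms, in random order, and no tuning of a constant stepsize recovers it in adversarial order.

\subsection{Related Work}

\textbf{Algorithmic equivalence and circulation.} The relation between reparameterized gradient descent and mirror descent is developed in \cite{amid,ghai,li,barakat}. Ahunbay \cite{ahunbay} and Soleymani, Farina and Jaillet \cite{soleymani} show that OGD controls regret along gradient fields and fails along fields with nonzero circulation. We take from these works and from \cite{barakat} the view of regret as a discrete line integral. They control this integral through the field, whereas we control it through the regularity of the path. Other algorithms, such as exponential weights over the whole domain \cite{krichene}, handle general nonconvex losses, but they need much more than one gradient step per round.

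\textbf{Hidden-convex optimization.} For a fixed objective with stochastic gradients, Fatkhullin, He and Hu \cite{fhh} obtain $\tO(\varepsilon^{-3})$ sample complexity under weaker assumptions on the reparameterization than ours. Bhaskara et al.\ \cite{bhaskara} obtain $\mathcal O(\varepsilon^{-3})$ with a different method. Our subject is adversarially chosen losses. Independent identically distributed losses are a special case of Theorem~\ref{thm:order}.

\textbf{The role of the order.} Random-order online convex optimization is studied in \cite{garber,sherman}. Lu, Meng and De Sa \cite{lu} relate the convergence of smooth SGD to gradient errors averaged over windows, which is close in spirit to our $\V_T$.

\textbf{Techniques.} We estimate line integrals by the subdivision argument behind Young's integral \cite{young}, and we use past iterates as comparators, as in \cite{shamir}. Theorem~\ref{thm:step} uses the fact that a bounded sequence is nearly stationary at most time scales, which we borrow from \cite{drucker,feige,qiao}.

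\section{Online Learning on Hidden-Convex Losses}

\textbf{Hidden-convex losses.} Let $\X\subset\mathbb R^d$ and $\Y$ be compact convex subsets of Euclidean spaces, and let $q:\X\to\Y$ be a bijection with inverse $p$. The losses are $\ell_t=h_t\circ q$ with $h_t$ convex. We call them \emph{hidden-linear} if every $h_t$ is affine.

\textbf{Algorithm and regret.} From an arbitrary $x_1\in\X$, the learner runs
\[
x_{t+1}=\Pi_\X(x_t-\eta g_t),\tag{OGD}
\]
where $g_t$ is the gradient of $\ell_t$ at $x_t$. For nonsmooth losses, $g_t$ is a subgradient selected by a fixed rule. This means that $\ell_t(x)\ge\ell_t(x_t)+\langle g_t,x-x_t\rangle-o(\|x-x_t\|)$ as $x\to x_t$ in $\X$. The regret is
\[
R_T(\eta):=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\X}\sum_{t=1}^T\ell_t(x).
\]

\textbf{Additional notation.} An \emph{interval} is a set of rounds $[a,b)=\{a,\dots,b-1\}\subseteq[T]$. For a function $\phi$ on $\X$, we write $\Lip(\phi)$ for its Lipschitz constant and $\|\phi\|_\infty$ for its supremum norm. We put $L:=\lceil\log_2T\rceil+3$. The letter $C$ denotes a universal constant, which may change between occurrences.

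\section{Regret Analysis of OGD on Arbitrary Sequences}\label{sec:var}

\subsection{Assumptions}

\begin{assumption}[Smooth reparameterization]\label{as:q}
The map $q$ is $M_0$-Lipschitz. Its inverse $p$ is continuously differentiable on a neighborhood of $\Y$. On $\Y$, the Jacobian $J_p$ has norm at most $M_1$ and is $M_2$-Lipschitz.
\end{assumption}

\begin{assumption}[Lipschitz losses]\label{as:l}
Each $\ell_t$ is hidden-convex and $G$-Lipschitz, and $\|g_t\|\le G$.
\end{assumption}

Both follow from Assumptions 2(i) and 3 of \cite{barakat}, and neither involves a regularizer. The geometry enters our bounds only through
\[
D:=M_1\operatorname{diam}\Y\ \ge\ \operatorname{diam}\X,\qquad \kappa:=1+2M_0^2M_2D.
\]
For example, consider a finite discounted Markov decision process whose initial distribution has full support. The map from policies to occupancy measures is smooth, and so is its inverse $p(z)_{s,a}=z_{s,a}/\sum_{a'}z_{s,a'}$. Bounded adversarial costs give hidden-linear losses. All our upper bounds thus apply to projected policy gradient with exact gradients.

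\subsection{Regret Bound}

Let $\bar\ell:=\frac1T\sum_t\ell_t$. The squared two-variation of the centered cumulative loss is
\begin{equation}\label{eq:V}
\V_T:=\max_{\text{disjoint intervals }J_1,J_2,\dots}\ \sum_i\Lip\Big(\sum_{t\in J_i}(\ell_t-\bar\ell)\Big)^2.
\end{equation}

\begin{theorem}[Two-variation regret bound]\label{thm:var}
Under Assumptions~\ref{as:q} and \ref{as:l}, for every loss sequence and every $\eta>0$,
\[
R_T(\eta)\le C\Big(\frac{LD^2}{\eta}+\kappa^3L^8\,\eta\,(G^2T+\V_T)\Big).
\]
If $\V_T\le\V$, the stepsize $\eta=D/\sqrt{G^2T+\V}$ gives $R_T(\eta)\le C\kappa^3L^8D\sqrt{G^2T+\V}$.
\end{theorem}

For instance, suppose that the sequence consists of complete passes over $n$ losses, each pass in an adversarial order. Then $\V_T\le8G^2nT$ and the regret is $\tO(\sqrt{nT})$. If instead the centered sum over each interval $J$ is $G|J|^h$-Lipschitz, with $h\in[1/2,1]$, the regret is $\tO(T^h)$.

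\subsection{Proof Sketch of Theorem~\ref{thm:var}}

The complete proof is in Appendix~\ref{app:var}. Up to a small error, the regret against a point $v$ is at most $1/\eta$ times a discrete line integral of the field
\[
V(x,v)=J_p(q(x))\,(q(x)-q(v)).
\]
Under compatibility this field is a gradient, so the integral telescopes. In general, $V(x,v)$ equals the gradient field $x-v$ plus a remainder whose Lipschitz constant is small near $v$. The integral of the remainder is controlled by the two-variation of the path $(x_t)$, at the cost of a logarithm.

To bound that two-variation, we apply the same estimate with earlier iterates as comparators. While the path stays in a ball of radius $\rho\approx D/(\kappa L^2)$, the two estimates close on each other. We then recover the convex regret inequality against nearby comparators, with an error that measures how far the losses fluctuate around $\bar\ell$.

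Finally, we cut the run into epochs. In each one, we compare with the point a fraction $\gamma\approx\rho/D$ of the way to the optimum, along a hidden segment. Unless the gap in $\bar\ell$ is already negligible, the epoch either shrinks it by a factor $1-\gamma/2$ or leaves the ball. Leaving the ball uses up a fixed amount of fluctuation, which bounds the number of epochs.

\section{Regret Analysis of OGD under Random Order}\label{sec:order}

The adversary now fixes $T$ labeled losses and a distribution $P$ on their $T!$ orders. We measure its control in two ways. The first is the entropy deficit $H:=\mathrm{KL}(P\,\|\,\mathrm{uniform})$. The second is $\beta_t$, the total variation distance between the law of the $t$th label given the earlier ones and the uniform law on the unused labels.

\begin{theorem}[Expected regret under random order]\label{thm:order}
Under Assumptions~\ref{as:q} and \ref{as:l}, OGD with $\eta=D/(G\sqrt T)$ satisfies, for every collection of losses and every $P$,
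\[
\E[R_T(\eta)]\le C\kappa^3L^7GD\Big(\sqrt T+\sum_{t=1}^T\E\beta_t\Big)\le C\kappa^3L^7GD\sqrt{T(1+H)}.
\]
\end{theorem}

The stepsize is the usual one for convex losses, and it does not depend on $P$. In particular, the losses that force linear regret in \cite{barakat} cause only $\tO(\sqrt T)$ regret once they are shuffled. An adversary who adaptively picks the next loss in at most $m$ rounds, the other draws being uniform, has $\sum_t\beta_t\le m$.

Theorem~\ref{thm:order} is not a corollary of Theorem~\ref{thm:var}. The Lipschitz constants in \eqref{eq:V} are suprema over the domain, and they need not concentrate. However, the deterministic estimate behind Theorem~\ref{thm:var} evaluates each loss only at the comparator and at points already visited. In Appendix~\ref{app:order} we replace $\bar\ell$ by the average of the losses not yet revealed. The fluctuations at those points then become martingales, with a drift bounded through $\beta_t$.

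\section{Regret Analysis of OGD with a Random Stepsize}\label{sec:step}

\subsection{Sublinear regret in adversarial order}

We return to an arbitrary sequence, fixed in advance. For $T\ge16$, put
\[
n:=\lceil\log T\rceil,\qquad K:=\Big\lfloor\frac{\log T}{2\log n}\Big\rfloor,\qquad \eta_k:=\frac{D}{G\,n^{k+1/2}}\quad(0\le k<K).
\]

\begin{theorem}[Most stepsizes have no regret]\label{thm:step}
Under Assumptions~\ref{as:q} and \ref{as:l}, every loss sequence satisfies
\[
\frac1K\sum_{k=0}^{K-1}\max\{R_T(\eta_k),0\}\le C\kappa^3GD\,T\,\frac{(\log\log T)^6}{(\log T)^{\alpha}}
\]
with $\alpha=1/(d+2)$. For hidden-linear losses this holds with $\alpha=1/2$ in every dimension. Hence OGD with a stepsize drawn uniformly from $\{\eta_k\}$ has expected regret $o(T)$ against every oblivious adversary.
\end{theorem}

\textbf{Proof sketch.} With stepsize $\eta_k$, OGD hardly moves in $n^k$ rounds, while $n^{k+1}$ rounds are enough to optimize a fixed loss. It can therefore be harmed only by changes in the average loss between these two scales. Changes at different scales are orthogonal, so they cannot all be large. See Appendix~\ref{app:step}.

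\subsection{Lower bounds}

The rate in Theorem~\ref{thm:step} is slow, and the next result shows that it has to be.

\begin{theorem}[Lower bounds for all constant stepsizes]\label{thm:lower}
There are a compact convex set $\X=\Y\subset\mathbb R^3$, a smooth diffeomorphism $q$, an initial point, and nine hidden-linear losses with a common minimizer, such that the following hold for all $T\ge2$.
\begin{enumerate}
\item[(a)] One sequence of these losses has $R_T(\eta)\ge T/(640\log_2T)$ for every $\eta>0$.
\item[(b)] For every $\eta>0$ and $m\in[T]$, some sequence of these losses that is constant after round $m$ has $R_T(\eta)\ge m/240$.
\end{enumerate}
\end{theorem}

The sequence in (b) has $\V_T\le(\sum_t\Lip(\ell_t-\bar\ell))^2\le(4Gm)^2$. If the labels of equal losses are permuted at random, it also has $\sum_t\beta_t\le m$ and $H\le T\log9$. So the dependence on $\V_T$ and on $\sum_t\beta_t$ in our bounds is optimal up to logarithms. Taking $m=T$ shows that linear regret becomes possible at $H=\widetilde\Theta(T)$, and by Theorem~\ref{thm:order} not before.

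\textbf{Proof sketch.} The domain is a truncated cone, every loss is minimized at its apex, and $q$ twists the cone about its axis. A rotating loss pulls the iterate around the rim. The twist turns the iterate's lag into a force that keeps it from sliding to the apex. For (a), the rotation speeds up through about $\log_2T$ frequencies, one of which matches any given stepsize. See Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}

Without Hessian compatibility, OGD is still no-regret as soon as either the order of the losses or the stepsize is randomized. The first gives the convex rate up to logarithms. The second gives $T/(\log T)^{\Theta(1)}$ in fixed dimension.

We have not optimized the powers of $\kappa$ and $L$. The exact exponent of $\log T$ for the best constant stepsize remains open, as does its dependence on $d$. Our lower bounds concern constant stepsizes only, and they say nothing about other algorithms. Random time-varying stepsizes and bandit feedback are natural next cases.

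\begin{thebibliography}{99}\small
\bibitem{ahunbay} M.~\c S.~Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2024.
\bibitem{amid} E.~Amid and M.~Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{barakat} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
\bibitem{bhaskara} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Descent with misaligned gradients and applications to hidden convexity. \emph{ICLR}, 2025.
\bibitem{drucker} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans.\ Comput.\ Theory}, 2013.
\bibitem{fhh} I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. \emph{SIAM J.\ Optim.}, 35(4), 2025.
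\bibitem{feige} U.~Feige, T.~Koren, and M.~Tennenholtz. Chasing ghosts: competing with stateful policies. \emph{FOCS}, 2014.
\bibitem{garber} D.~Garber, G.~Korcia, and K.~Levy. Online convex optimization in the random order model. \emph{ICML}, 2020.
\bibitem{ghai} U.~Ghai, Z.~Lu, and E.~Hazan. Non-convex online learning via algorithmic equivalence. \emph{NeurIPS}, 2022.
\bibitem{krichene} W.~Krichene, M.~Balandat, C.~Tomlin, and A.~Bayen. The Hedge algorithm on a continuum. \emph{ICML}, 2015.
\bibitem{li} Z.~Li, T.~Wang, J.~Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. \emph{NeurIPS}, 2022.
\bibitem{lu} Y.~Lu, S.~Y.~Meng, and C.~De Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem{qiao} M.~Qiao and G.~Valiant. A theory of selective prediction. \emph{COLT}, 2019.
\bibitem{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
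\bibitem{sherman} U.~Sherman, T.~Koren, and Y.~Mansour. Optimal rates for random order online optimization. \emph{NeurIPS}, 2021.
\bibitem{soleymani} A.~Soleymani, G.~Farina, and P.~Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.
\bibitem{young} L.~C.~Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:var}}\label{app:var}

\subsection{A one-step inequality}

For $x,v\in\X$ and $\lambda\in[0,1]$, define
\begin{gather*}
[x,v]_\lambda:=p\big((1-\lambda)q(x)+\lambda q(v)\big),\\
V(x,v):=J_p(q(x))\,(q(x)-q(v)),\qquad W(x,v):=V(x,v)-(x-v).
\end{gather*}
Every loss is convex along the curve $\lambda\mapsto[x,v]_\lambda$. This curve has initial velocity $-V(x,v)$ and satisfies $\|[x,v]_\lambda-x\|\le\lambda D$.

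Call $x_1,\dots,x_{T+1}\in\X$ an \emph{$\eta$-trajectory} for $(\ell_t)$ if, for all $t\in[T]$ and $v\in\X$, we have $\|x_{t+1}-x_t\|\le\eta G$ and
\begin{equation}\label{eq:traj}
\eta\big(\ell_t(x_t)-\ell_t(v)\big)\le\langle x_t-x_{t+1},V(x_{t+1},v)\rangle+\kappa\eta^2G^2.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $W(v,v)=0$, and $W(\cdot,v)$ is $(\kappa-1)r/D$-Lipschitz on $\{x\in\X:\|x-v\|\le r\}$. In particular, $V(\cdot,v)$ is $\kappa$-Lipschitz on $\X$.
\item[(ii)] The OGD iterates form an $\eta$-trajectory.
\item[(iii)] Group the rounds of an $\eta$-trajectory into consecutive batches of $m$ rounds. The iterates at the batch boundaries form an $m\eta$-trajectory for the batch-averaged losses.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x,x'$ be within distance $r$ of $v$, and let $z,z',w$ be the images of $x,x',v$ under $q$. Then
\[
W(x,v)-W(x',v)=\big(J_p(z)-J_p(z')\big)(z'-w)+\big[J_p(z)(z-z')-p(z)+p(z')\big].
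\]
Its norm is at most $M_2\|z-z'\|\big(\|z'-w\|+\frac12\|z-z'\|\big)\le2M_0^2M_2r\|x-x'\|$.

(ii) The projection is nonexpansive, so $\|x_{t+1}-x_t\|\le\eta G$. Convexity along $[x_t,v]_\lambda$ and the subgradient inequality give, as $\lambda\downarrow0$,
\[
\ell_t(x_t)-\ell_t(v)\le\langle g_t,V(x_t,v)\rangle\le\langle g_t,V(x_{t+1},v)\rangle+\kappa\eta G^2.
\]
The optimality condition of the projection, tested at $[x_{t+1},v]_\lambda$ as $\lambda\downarrow0$, gives $\langle x_t-\eta g_t-x_{t+1},V(x_{t+1},v)\rangle\ge0$. Together these yield \eqref{eq:traj}.

(iii) For $t$ in a batch $[a,b)$, replace $\ell_t(x_t)$ by $\ell_t(x_a)$ and $V(x_{t+1},v)$ by $V(x_b,v)$ in \eqref{eq:traj}. The error term becomes at most
\[
\eta^2G^2\big(\kappa+(t-a)+\kappa(b-t-1)\big)\le\kappa m\eta^2G^2.
\]
Now sum over the batch.
\end{proof}

\subsection{The main deterministic estimate}

A nonnegative function $\omega$ of intervals is \emph{superadditive} if $\sum_i\omega(J_i)\le\omega(I)$ whenever the $J_i$ are disjoint subintervals of $I$. One example is the squared two-variation of the path,
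\[
Q(I):=\max\Big\{\sum_i\|x_{b_i}-x_{a_i}\|^2:\ [a_i,b_i)\subseteq I\text{ disjoint}\Big\}.
\]
Put $\theta:=1/(32L)$. In the next statement, $f_t$ plays the role of the suboptimality of $x_t$ for a reference loss.

\begin{proposition}\label{prop:main}
Let $(x_t)$ be an $\eta$-trajectory for hidden-convex $G$-Lipschitz losses. Let $u\in\X$, let $f_1,\dots,f_T\in[-GD,GD]$, and let $\omega$ be superadditive. Suppose that every interval $I=[a,b)$ satisfies
\begin{align}
A(I)&:=\Big|\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(x_a)-f_t+f_a\big)\Big|\le\frac\theta\eta Q(I)+\omega(I),\label{eq:A}\\
B(I)&:=\Big|\sum_{t\in I}\big(\ell_t(x_a)-\ell_t(u)-f_a\big)\Big|\le D\sqrt{\omega(I)/\eta}+\omega(I).\label{eq:B}
\end{align}
Then
\begin{equation}\label{eq:main}
\sum_{t=1}^Tf_t\le C\Big(\frac{LD^2}\eta+\kappa^2L^5\big(\kappa\eta G^2T+\omega([T])\big)\Big).
\end{equation}
If all $f_t\ge0$, the same bound holds for $\sum_t(\ell_t(x_t)-\ell_t(u))$.
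\end{proposition}

For the proof, set
\[
\nu:=\kappa\eta G^2,\qquad \rho:=\frac D{128\kappa L^2},\qquad \Omega(I):=\eta\big(\omega(I)+\nu|I|\big),\qquad\Omega_T:=\Omega([T]).
\]
The function $\Omega$ is superadditive. Both sums in the proposition are at most $GDT$, so the claim is immediate if $\eta G<D/T$ or $\eta G>\rho$. We therefore assume $D/T\le\eta G\le\rho$. In particular, $GD/\nu\le T$.

\begin{lemma}[Line integral estimate]\label{lem:line}
Let $I=[a,b)$ and $v\in\X$, with $\|x_t-v\|\le4\rho$ for $a\le t\le b$. Then
\[
\frac14\|x_b-v\|^2+\eta\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(v)\big)\le\frac12\|x_a-v\|^2+\theta Q(I)+\eta\nu|I|.
\]
\end{lemma}

\begin{proof}
Write $W_t:=W(x_t,v)$. We sum \eqref{eq:traj} over $I$ and use
\[
\langle x_t-x_{t+1},x_{t+1}-v\rangle\le\tfrac12\|x_t-v\|^2-\tfrac12\|x_{t+1}-v\|^2.
\]
It remains to bound $\sum_{t\in I}\langle x_t-x_{t+1},W_{t+1}\rangle$. On the points involved, $W(\cdot,v)$ is Lipschitz with constant $4\kappa\rho/D=\theta/L$. For $a\le s<s'\le b$, let
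\[
\Gamma(s,s'):=\sum_{t\in[s,s')}\langle x_t-x_{t+1},W_{t+1}\rangle-\langle x_s-x_{s'},W_{s'}\rangle.
\]
Then $\Gamma(s,s+1)=0$, and for $s<m<s'$,
\begin{align*}
\Gamma(s,s')-\Gamma(s,m)-\Gamma(m,s')&=\langle x_s-x_m,W_m-W_{s'}\rangle\\
&\le\frac\theta{2L}\big(\|x_m-x_s\|^2+\|x_{s'}-x_m\|^2\big).
\end{align*}
Bisect $I$ repeatedly down to single rounds. There are at most $L-3$ levels, and the intervals at each level are disjoint. Hence $\Gamma(a,b)\le\frac\theta{2L}(L-3)Q(I)$. Since $W(v,v)=0$, we also have
\[
\langle x_a-x_b,W_b\rangle\le\frac\theta{2L}\big(Q(I)+\|x_b-v\|^2\big).
\]
The sum of these two bounds is at most $\theta Q(I)+\frac14\|x_b-v\|^2$.
\end{proof}

Call $I=[a,b)$ \emph{confined} if $\|x_t-x_a\|\le2\rho$ for $a\le t\le b$.

\begin{lemma}[Two-variation of the path]\label{lem:path}
Let $I$ be confined and $|c|\le GD$. Suppose that $e_t:=f_t-c\ge0$ for $t\in I$, and put $E:=\eta\sum_{t\in I}e_t$. Then $Q(I)\le8L\big(E+2\Omega(I)\big)$.
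\end{lemma}

\begin{proof}
Call a subinterval $J=[s,s')$ of $I$ \emph{flat} if $e_s\le2e_t+\nu$ for all $t\in J$. For such $J$, Lemma~\ref{lem:line} with $v=x_s$ and condition \eqref{eq:A} give
\begin{equation}\label{eq:flat}
\begin{aligned}
\tfrac14\|x_{s'}-x_s\|^2&\le\eta\sum_{t\in J}(e_s-e_t)+2\theta Q(J)+\Omega(J)\\
&\le\eta\sum_{t\in J}e_t+2\theta Q(J)+2\Omega(J).
\end{aligned}
\end{equation}
Split any subinterval of $I$ from left to right into maximal flat pieces. From the start of one piece to the start of the next, $e_t+\nu$ drops by more than a factor of $2$. This quantity lies in $[\nu,2GD+\nu]$, so there are at most $1+\log_2(1+2T)\le L$ pieces.

Split in this way each member of a family attaining $Q(I)$. Cauchy--Schwarz, \eqref{eq:flat} and superadditivity give
\[
Q(I)\le4L\big(E+2\theta Q(I)+2\Omega(I)\big).
\]
The claim follows because $8L\theta=1/4$.
\end{proof}

\begin{lemma}[Local regret inequality]\label{lem:local}
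Let $I=[a,b)$ be confined and $0\le\lambda\le\rho/D$. Suppose that $e_t:=f_t-(1-\lambda)f_a\ge0$ for $t\in I$. Then
\[
E:=\eta\sum_{t\in I}e_t\le2\lambda^2D^2+7\Omega(I),\qquad\|x_b-x_a\|\le3\lambda D+4\sqrt{\Omega(I)}.
\]
\end{lemma}

\begin{proof}
Let $v:=[x_a,u]_\lambda$, so that $\|x_a-v\|\le\lambda D\le\rho$. Hidden convexity gives $\ell_t(v)\le(1-\lambda)\ell_t(x_a)+\lambda\ell_t(u)$, and hence
\[
\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(v)\big)\ge\sum_{t\in I}e_t-A(I)-\lambda B(I).
\]
Write $\Omega=\Omega(I)$. By \eqref{eq:B}, we have $\lambda\eta B(I)\le\lambda D\sqrt\Omega+\Omega\le\frac12\lambda^2D^2+\frac32\Omega$. Lemma~\ref{lem:line} and \eqref{eq:A} now yield
\[
\tfrac14\|x_b-v\|^2+E\le\lambda^2D^2+2\theta Q(I)+\tfrac52\Omega.
\]
Lemma~\ref{lem:path} gives $2\theta Q(I)\le\frac12E+\Omega$. Therefore
\[
\tfrac14\|x_b-v\|^2+\tfrac12E\le\lambda^2D^2+\tfrac72\Omega,
\]
which implies both claims.
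\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Step 1: Epochs.} Put $\gamma:=\rho/(6D)$. We partition $[T]$ into epochs from left to right. An epoch starting at $a$ is \emph{high} if $f_a>\nu$, and its threshold is then $(1-\gamma/2)f_a$. Otherwise it is \emph{low}, and its threshold is $\nu$. The epoch is $[a,b)$, where $b>a$ is the first index at which one of the following holds:
\begin{itemize}
\item $b=T+1$;
\item $\|x_b-x_a\|>\rho$, which we call an \emph{escape};
\item $f_b$ is at most the threshold.
\end{itemize}
Every epoch is confined, because $\eta G\le\rho$.

\textbf{Step 2: The cost of an epoch.} On a high epoch, $f_t\ge(1-\gamma/2)f_a>0$. Since $(1-\gamma/2)^2\ge1-\gamma$, it follows that $f_t-(1-\gamma)f_a\ge\gamma f_t/2$. Lemma~\ref{lem:local} with $\lambda=\gamma$ gives
\[
\eta\sum_{t\in I}f_t\le4\gamma D^2+\frac{14}\gamma\Omega(I).
\]
On a low epoch, $f_t\ge f_a$ and $f_a\le\nu$. Lemma~\ref{lem:local} with $\lambda=0$ gives $\eta\sum_{t\in I}f_t\le8\Omega(I)$.

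\textbf{Step 3: Counting epochs.} For both types, Lemma~\ref{lem:local} gives $\|x_b-x_a\|\le\rho/2+4\sqrt{\Omega(I)}$. An escape thus requires $\Omega(I)\ge\rho^2/64$, so there are at most $64\Omega_T/\rho^2$ escapes.

A low epoch without an escape can only be followed by a low epoch. A high epoch without an escape multiplies the starting value by at most $1-\gamma/2$. Since $GD/\nu\le T$, each stretch between escapes contains at most $2L/\gamma$ high epochs. Summing the costs,
\[
\eta\sum_{t=1}^Tf_t\le8LD^2\Big(1+\frac{64\Omega_T}{\rho^2}\Big)+\frac{14}\gamma\Omega_T\le8LD^2+C\kappa^2L^5\Omega_T.
\]
This is \eqref{eq:main}.

\textbf{Step 4: Regret when all $f_t\ge0$.} Partition $[T]$ again, into $I_1,\dots,I_N$, now cutting only at escapes. These intervals are confined, and $Q(I_j)>\rho^2$ for $j<N$. Put $S:=\eta\sum_tf_t+2\Omega_T$. Lemma~\ref{lem:path} with $c=0$ gives $\sum_jQ(I_j)\le8LS$, so $N\le1+8LS/\rho^2$. By \eqref{eq:A}, \eqref{eq:B} and Cauchy--Schwarz,
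\begin{align*}
\eta\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)&\le\eta\sum_tf_t+\eta\sum_j\big(A(I_j)+B(I_j)\big)\\
&\le\tfrac54S+D\sqrt{N\Omega_T}\\
&\le2S+D^2+C\kappa^2L^5\Omega_T.
\end{align*}
Step 3 bounds $S$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

Let $u$ minimize $\bar\ell$. Put $f_t:=\bar\ell(x_t)-\bar\ell(u)\ge0$ and $\phi_t:=\ell_t-\bar\ell$. Define $\V(I)$ as in \eqref{eq:V}, using subintervals of $I$ only. This function is superadditive.

Let $\Phi(s,s'):=\sum_{t\in[s,s')}(\phi_t(x_t)-\phi_t(x_s))$, so that $A([a,b))=|\Phi(a,b)|$. We have $\Phi(s,s+1)=0$, and for $s<m<s'$,
\[
|\Phi(s,s')-\Phi(s,m)-\Phi(m,s')|\le\Lip\Big(\sum_{t\in[m,s')}\phi_t\Big)\,\|x_m-x_s\|.
\]
Repeated bisection, with Cauchy--Schwarz at each level, gives
\[
A(I)\le L\sqrt{\V(I)Q(I)}\le\frac\theta\eta Q(I)+8L^3\eta\V(I).
\]
Moreover, $B(I)=|\sum_{t\in I}(\phi_t(x_a)-\phi_t(u))|\le D\sqrt{\V(I)}$. Proposition~\ref{prop:main} therefore applies with $\omega(I)=8L^3\eta\V(I)$, and it gives the theorem.\qed

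\section{Proof of Theorem~\ref{thm:order}: Random Order}\label{app:order}

Let $\mathcal F_t$ be generated by the first $t-1$ labels. Let $u$ minimize the sum of all the losses, which does not depend on the order. Define
\[
F_t:=\frac1{T-t+1}\sum_{s=t}^T\ell_s,\qquad\xi_t:=\ell_t-F_t,\qquad f_t:=F_t(x_t)-F_t(u).
\]
The quantities $x_t$, $F_t$ and $\beta_t$ are $\mathcal F_t$-measurable, and $|f_t|\le GD$. For $\mathcal F_t$-measurable $y,y'\in\X$,
\begin{equation}\label{eq:noise}
|\xi_t(y)-\xi_t(y')|\le2G\|y-y'\|,\qquad\big|\E[\xi_t(y)-\xi_t(y')\mid\mathcal F_t]\big|\le2GD\beta_t.
\end{equation}

\textbf{Step 1: Rewriting $A$ and $B$.} For $t<T$ we have $F_{t+1}=F_t-\xi_t/(T-t)$. Fix $I=[a,b)$, and put $c_t:=(b-1-t)/(T-t)$ for $a\le t<b-1$ and $c_{b-1}:=0$. Then
\[
\sum_{t\in I}(F_t-F_a)=-\sum_{t\in I}c_t\xi_t,\qquad0\le c_t\le\frac{|I|}{T-a+1}\le1.
\]
With $\zeta_t:=\xi_t(x_a)-\xi_t(u)$, substitution gives
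\[
A(I)=\Big|\sum_{t\in I}\big(\xi_t(x_t)-\xi_t(x_a)\big)+\sum_{t\in I}c_t\zeta_t\Big|,\qquad B(I)=\Big|\sum_{t\in I}(1-c_t)\zeta_t\Big|.
\]
We also record that
\begin{equation}\label{eq:c}
\Big(\sum_{t\in I}c_t^2\Big)^{1/2}\le\frac{|I|}{\sqrt{T-a+1}}\le\sum_{t\in I}\frac1{\sqrt{T-t+1}}.
\end{equation}

\textbf{Step 2: Concentration.} Let $\beta(I):=2GD\sum_{t\in I}\beta_t$. We center each sum below using \eqref{eq:noise}, apply the Azuma--Hoeffding inequality, and take a union bound. With probability at least $1-1/T$, for all intervals $I=[a,b)$ and all $r\in\{2^{-j}D:0\le j\le L\}$,
\begin{align*}
\Big|\sum_{t\in I}\mathbf 1\{\|x_t-x_a\|\le r\}\big(\xi_t(x_t)-\xi_t(x_a)\big)\Big|&\le CGr\sqrt{L|I|}+\beta(I),\\
\Big|\sum_{t\in I}c_t\zeta_t\Big|&\le CGD\Big(L\sum_{t\in I}c_t^2\Big)^{1/2}+\beta(I),\\
B(I)&\le CGD\sqrt{L|I|}+\beta(I).
\end{align*}
Take the smallest $r$ in the grid with $r\ge\max_{t\in I}\|x_t-x_a\|$. All the indicators then equal $1$, and $r\le2\sqrt{Q(I)}+D/T$. By the inequality of arithmetic and geometric means,
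\[
CGr\sqrt{L|I|}\le\frac\theta\eta Q(I)+C\eta G^2L^2|I|+\frac{CGD\sqrt L\,|I|}T.
\]
Recall that $\eta G^2=GD/\sqrt T$. Together with \eqref{eq:c}, this shows that on the event above, \eqref{eq:A} and \eqref{eq:B} hold with the additive function
\[
\omega(I):=CGD\sum_{t\in I}\Big(\frac{L^2}{\sqrt{T-t+1}}+\beta_t\Big).
\]

\textbf{Step 3: Conclusion.} Proposition~\ref{prop:main} is deterministic, so it applies to each outcome in this event. It gives
\[
\sum_tf_t\le C\kappa^3L^7GD\Big(\sqrt T+\sum_t\beta_t\Big).
\]
The complementary event contributes at most $GD$ to $\E\sum_tf_t$. Since $R_T(\eta)=\sum_tf_t+\sum_t(\xi_t(x_t)-\xi_t(u))$, the first inequality of the theorem follows from \eqref{eq:noise}.

The chain rule for relative entropy and Pinsker's inequality give $2\sum_t\E\beta_t^2\le H$. Hence $\sum_t\E\beta_t\le\sqrt{TH/2}$, which gives the second inequality.\qed

\section{Proof of Theorem~\ref{thm:step}: Random Stepsize}\label{app:step}

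Let $u$ minimize $\sum_t\ell_t$. Subtracting constants, assume that $\ell_t(u)=0$ for every $t$, so that $\|\ell_t\|_\infty\le GD$. Let $T'$ be the largest multiple of $n^K$ not exceeding $T$. Since $n^K\le\sqrt T$, the rounds after $T'$ contribute at most $GD\sqrt T$ to the regret.

For $0\le k\le K$, split $[T']$ into consecutive blocks of length $n^k$. Let $\ell_t^{(k)}$ be the average loss over the block containing $t$, and for $k<K$ put $\phi_{t,k}:=\ell_t^{(k)}-\ell_t^{(k+1)}$.

\textbf{Step 1: Each stepsize is sensitive to one scale.} Run OGD with stepsize $\eta_k$. Consider one block of length $n^{k+1}$, with average loss $F$. It consists of $n$ batches of length $n^k$, with average losses $\hat\ell_1,\dots,\hat\ell_n$. By Lemma~\ref{lem:basic}(iii), the iterates $\hat x_j$ at the batch boundaries form a trajectory with stepsize $D/(G\sqrt n)$.

Conditions \eqref{eq:A} and \eqref{eq:B} hold for this trajectory with
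\[
f_j=F(\hat x_j),\qquad\omega(I)=2\sum_{j\in I}\|\hat\ell_j-F\|_\infty.
\]
Apply Proposition~\ref{prop:main} with horizon $n$, and use $\hat\ell_j(\hat x_j)\le f_j+\|\hat\ell_j-F\|_\infty$. This gives
\[
\sum_{j=1}^n\hat\ell_j(\hat x_j)\le C\kappa^3(\log n)^5\Big(GD\sqrt n+\sum_{j=1}^n\|\hat\ell_j-F\|_\infty\Big).
\]
Within batch $j$, the actual iterates stay within distance $D/\sqrt n$ of $\hat x_j$. Multiplying by $n^k$ and summing over the blocks, we obtain
\begin{equation}\label{eq:scale}
R_T(\eta_k)\le C\kappa^3(\log n)^5\Big(\frac{GDT}{\sqrt n}+\sum_{t\le T'}\|\phi_{t,k}\|_\infty\Big).
\end{equation}

\textbf{Step 2: Orthogonality of scales.} Averaging over nested blocks is a nested family of orthogonal projections. So for any Hilbert norm $\|\cdot\|_{\mathcal H}$ on the span of the losses,
\[
\sum_{k<K}\sum_{t\le T'}\|\phi_{t,k}\|_{\mathcal H}^2\le\sum_{t\le T'}\|\ell_t\|_{\mathcal H}^2.
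\]
Let $\E$ denote the uniform average over $t\le T'$ and $k<K$. If all $\|\ell_t\|_{\mathcal H}\le GD$, then
\begin{equation}\label{eq:energy}
\E\|\phi_{t,k}\|_{\mathcal H}^2\le G^2D^2/K.
\end{equation}

\textbf{Step 3: Choice of the norm.} In the hidden-linear case, write $\ell_t=\langle s_t,q(\cdot)-q(u)\rangle$ with $s_t$ parallel to the affine hull of $\Y$. Since $\ell_t\circ p$ is $GM_1$-Lipschitz, we have $\|s_t\|\le GM_1$. Give such a function with coefficient vector $s$ the norm $\|s\|\operatorname{diam}\Y$. This norm dominates $\|\cdot\|_\infty$, so \eqref{eq:energy} yields $\E\|\phi_{t,k}\|_\infty\le GDK^{-1/2}$.

In general, use the $L^2$ norm of the uniform probability measure on $\X$, within its affine hull. Each $\phi=\phi_{t,k}$ is $2G$-Lipschitz, and $\sigma:=\|\phi\|_\infty/(4GD)\le1$. If $|\phi|$ attains its maximum at $x_0$, then $|\phi|\ge2GD\sigma$ on the set $x_0+\sigma(\X-x_0)\subseteq\X$. This set has measure at least $\sigma^d$, so
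\[
\|\phi\|_{\mathcal H}^2\ge4G^2D^2\sigma^{d+2}.
\]
By \eqref{eq:energy} and Jensen's inequality, $\E\|\phi_{t,k}\|_\infty\le4GDK^{-1/(d+2)}$.

The right side of \eqref{eq:scale} is nonnegative. In both cases, its average over $k$ is at most $C\kappa^3(\log n)^5GDT(n^{-1/2}+K^{-\alpha})$. Substituting $n$ and $K$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}: Lower Bounds}\label{app:lower}

\textbf{Step 1: A twisted cone.} Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let
\[
\X=\Y=\{(\tau,y):|y|\le\tau\le1\},\qquad q(\tau,y)=(\tau,e^{i(\tau-1)}y),\qquad x_1=(1,1).
\]
The map $q$ is a smooth diffeomorphism of $\mathbb R^3$ that preserves $\X$, so Assumption~\ref{as:q} holds. We use the zero loss and the eight losses
\[
\ell^\vartheta(\tau,y):=\tau-\operatorname{Re}\big(e^{-i\vartheta}e^{i(\tau-1)}y\big),\qquad\vartheta\in\tfrac\pi4\mathbb Z.
\]
They are hidden-linear, $3$-Lipschitz and nonnegative on $\X$, and they all vanish at the origin. The regret therefore equals the learner's cumulative loss.

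\textbf{Step 2: The iterate stays on the rim.} Suppose that $x_t=(1,e^{i\varphi})$, that $\ell_t=\ell^\vartheta$, and that the \emph{lag} $\psi:=\vartheta-\varphi$ lies in $[0,\pi/2]$. The loss is $1-\cos\psi$. Before projection, the next point is
\[
\big(1-\eta(1-\sin\psi),\ y'\big),\qquad y':=e^{i\varphi}(1+\eta e^{i\psi}).
\]
Let $\hat y:=y'/|y'|$. The difference between this point and $(1,\hat y)$ is $\mu_1(1,0)+\mu_2(-1,\hat y)$, where
\begin{align*}
\mu_2&=|y'|-1\ge\eta\cos\psi\ge0,\\
\mu_1&=\mu_2-\eta(1-\sin\psi)\ge\eta(\cos\psi+\sin\psi-1)\ge0.
\end{align*}
Both $(1,0)$ and $(-1,\hat y)$ are outward normals of $\X$ at $(1,\hat y)$. Hence $x_{t+1}=(1,\hat y)$, and the lag decreases by
\[
\chi=\arctan\frac{\eta\sin\psi}{1+\eta\cos\psi}\in\big[0,\min\{\psi,\eta\}\big].
\]
Put $\bar\eta:=\min\{\eta,1\}$. If $\psi\ge\pi/4$, then $\tan\chi\ge\bar\eta/(\sqrt2+1)=\bar\eta\tan(\pi/8)$. By concavity of $\arctan$, this gives $\chi\ge\bar\eta\pi/8$.

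\textbf{Step 3: Phases.} The $j$th \emph{phase} is a run of rounds with loss $\ell^{j\pi/4}$. Call a phase \emph{good} if it starts on the rim with lag in $[\pi/4,\pi/2]$. The first phase is good. By Step 2, a good phase of length at least $2/\bar\eta$ ends with lag in $[0,\pi/4]$, so the next phase is good as well.

In a good phase of length $N$, the lag is at least $\pi/8$ for at least $\min\{N,\pi/(8\bar\eta)\}$ rounds. Since $1-\cos(\pi/8)\ge1/14$, the phase costs at least
\begin{equation}\label{eq:phase}
\min\Big\{\frac N{14},\ \frac1{40\bar\eta}\Big\}.
\end{equation}

\textbf{Step 4: Proof of (a).} Let $S:=T/(2\log_2T)$. Begin with one phase of length $\lfloor T/2\rfloor$. Then, for each $k\ge1$ with $2^k\le S$, in decreasing order of $k$, use $\lfloor S/2^k\rfloor$ phases of length $2^k$. These phases take at most $T/2$ further rounds. Fill the remaining rounds with the zero loss. The sequence does not depend on $\eta$.

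Given $\eta$, choose $k\ge1$ with $2/\bar\eta\le2^k<4/\bar\eta$. If $2^k\le S$, then all phases of length $2^k$ are good. There are at least $S/2^{k+1}\ge S\bar\eta/8$ of them, so by \eqref{eq:phase} the regret is at least $S/320$. If $2^k>S$, then $1/\bar\eta>S/4$, and the first phase alone costs at least $S/160$.

\textbf{Step 5: Proof of (b).} If $\bar\eta\le2/m$, use a single phase of length $T$. By \eqref{eq:phase}, it costs at least $m/80$.

Otherwise, $N:=\lceil2/\bar\eta\rceil$ satisfies $N\le m$ and $N\le3/\bar\eta$. Use $\lfloor m/N\rfloor\ge m\bar\eta/6$ phases of length $N$, followed by zero losses. All these phases are good, so the regret is at least $m/240$.\qed

\end{document}
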